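\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Berry-Esseen Bounds over Rectangles for\\ High-dimensional Self-normalized Sums:\\ A Necessary and Sufficient Condition}
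\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the families of distributions for which the coordinate-wise self-normalized sum of $n$ IID vectors in $\Real^d$ is within $C\log^C(ed)\,n^{-c}$ of a Gaussian law over rectangles, for all $n$ and uniformly over the family. The Gaussian law is centered with unit variances, and nothing is assumed in advance about moments or about the dependence between coordinates. Such a bound holds if and only if the observations are centered, have finite positive variances and, after standardization, satisfy
\[
\E\max_{j\in K}|X_{1j}|^q\le C'\log^{C'}(ed)\exp\{C'w(K)^2\}\qquad\text{for every set $K$ of coordinates},
\]
for some $q>2$ and $C'$. Here $w(K)$ is the Gaussian width of $K$. Without self-normalization, the criterion is the same inequality with the exponential factor removed. The condition contains both bounded envelope moments and bounded marginal moments with a fixed correlation gap, and it also covers distributions of neither kind. The two directions follow from separate finite-sample inequalities.
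\end{abstract}

\section{Introduction}
Let $X_i=(X_{i1},\ldots,X_{id})$, $1\le i\le n$, be independent and identically distributed (IID) random vectors, not assumed to have any moments. Their self-normalized sum is the vector $T_n\in\Real^d$ with coordinates
\[
T_{nj}:=\frac{S_j}{V_j},\qquad S_j:=\sum_{i=1}^nX_{ij},\qquad V_j:=\Big(\sum_{i=1}^nX_{ij}^2\Big)^{1/2},
\]
where $0/0:=0$.

For $d=1$ one knows which distributions make $T_n$ approximately normal. \citet{GGM} proved that $T_n$ converges to $N(0,1)$ exactly for centered laws in the domain of attraction of the normal law. The error was bounded in terms of truncated moments by \citet{BG}, and its exact order was studied by \citet{HW}. See \citet{JSW} for moderate deviations and \citet{Li} for triangular arrays.

In high dimension, two kinds of sufficient conditions are available. The first allows any dependence between coordinates and requires a moment of the envelope $\max_j|X_{1j}|/\sigma_j$, where $\sigma_j^2={\rm Var}(X_{1j})$. \citet{CTUK} approximated the law of $\|T_n\|_\infty$ with error of order $\log^{5/4}(ed)n^{-1/8}$ when the envelope has a bounded third moment. Sharper and relative-error bounds involving the envelope were given by \citet{CC} and \citet{WGZ}. The second kind requires only marginal moments and restricts the dependence. Independent coordinates were treated by \citet{Das}, uncorrelated or weakly correlated ones by \citet{QCS}, and correlations bounded away from one by \citet{CC}. The closest work to ours is that of \citet{SZ}, who found the exact order of the worst-case error over rectangles when marginal $q$th moments are bounded and all correlations are at most $1-a$.

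Neither kind of condition is necessary. Moreover, a worst-case lower bound exhibits one bad law in a class, and does not tell which laws are good. We answer that question for the two Gaussian approximations considered by \citet{CTUK}, measured here over all rectangles. Let $\rho(\xi,\zeta):=\sup_A|\Pb(\xi\in A)-\Pb(\zeta\in A)|$, where $A$ ranges over products of intervals, and let $Z^R\sim N(0,R)$.
\begin{itemize}
\item \textbf{Best Gaussian Approximation:} $\rho_n:=\inf_R\rho(T_n,Z^R)$, the infimum being over all $d\times d$ correlation matrices. This is defined for every law.
\item \textbf{Moment Matching Gaussian Approximation:} $\rho_n^X:=\rho(T_n,Z^R)$ with $R={\rm Corr}(X_1)$. This is defined when all variances are finite and positive.
\end{itemize}
These quantities dominate the corresponding Kolmogorov distances $\Delta_n$ and $\Delta_n^X$ for $\|T_n\|_\infty$ in \citet{CTUK}.

The answer is expressed through the Gaussian width of a set $K$ of coordinates,
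\[
w_R(K):=\E\max_{j\in K}|Z^R_j|.
\]
Theorem~\ref{thm:main} says that a bound which is polynomial in $n$ and polylogarithmic in $d$ holds, for either approximation, exactly when the observations are centered and the envelope of each $K$ has a moment of some order $q>2$ bounded by $\exp\{Cw_R(K)^2\}$ times a power of $\log(ed)$, with $R={\rm Corr}(X_1)$. Thus, at sample size $n$, outliers have to be rare within each set of width below a small multiple of $\sqrt{\log n}$. Subject to this, every observation may have arbitrarily large entries.

\paragraph{Notation.} We write $[d]=\{1,\ldots,d\}$, $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$ and $\|\Sigma\|_{\max}=\max_{j,k}|\Sigma_{jk}|$. Inequalities between vectors are coordinate-wise. A maximum of absolute values over the empty set is zero. The width is increasing in $K$, and $\sqrt{2/\pi}\le w_R(K)\le\sqrt{2\log(2|K|)}$ for nonempty $K$, with equality on the left for singletons. We drop the subscript $R$ when it is clear. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute, except that in statements about a family of laws they may depend on the family.

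\section{Main Results}
In the following theorem the dimension $d$ may vary from one member of the family to another.

\begin{theorem}\label{thm:main}
Let $\Pc$ be any family of laws for $X_1$, each on some $\Real^d$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] There are $C,c>0$ such that $\rho_n\le C\log^C(ed)\,n^{-c}$ for all $n\ge1$ and all laws in $\Pc$.
\item[\rm(b)] Every law in $\Pc$ is centered with $0<\sigma_j<\infty$ for all $j$, and there are $C,c>0$ such that $\rho_n^X\le C\log^C(ed)\,n^{-c}$ for all $n\ge1$ and all laws in $\Pc$.
\item[\rm(c)] Every law in $\Pc$ is centered with $0<\sigma_j<\infty$ for all $j$, and there are $q>2$ and $C>0$ such that every law in $\Pc$ satisfies, with $R={\rm Corr}(X_1)$,
\begin{equation}\label{eq:criterion}
\E\max_{j\in K}|X_{1j}/\sigma_j|^q\le C\log^C(ed)\exp\{Cw_R(K)^2\}\qquad\text{for all }K\subseteq[d].
\end{equation}
\end{enumerate}
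\end{theorem}

The two directions come from inequalities that hold at a single sample size. The first is an upper bound which restricts the tails only on sets of small width. It needs no finite moment.

\begin{theorem}\label{thm:upper}
Let $a_1,\ldots,a_d>0$, $\tau\in(0,1)$ and $W\ge1$, and let $R$ be a correlation matrix. Put $Y_{ij}=X_{ij}/a_j$ and $\bar Y_{ij}=Y_{ij}\one\{|Y_{ij}|\le\tau\}$. Suppose that
\begin{gather}
n|\E\bar Y_{1j}|\le\tau\quad\text{and}\quad|n\E[\bar Y_{1j}\bar Y_{1k}]-R_{jk}|\le2\tau^2\qquad\text{for all }j,k\in[d],\label{eq:A1}\\
n\Pb\Big(\max_{j\in K}|Y_{1j}|>t\Big)\le\frac{\tau^2}{t^2}\qquad\text{whenever }\tau\le t\le1\text{ and }w_R(K)\le W.\label{eq:A2}
\end{gather}
Then, with absolute constants $C,c>0$,
\[
\rho(T_n,Z^R)\le C\log^4(ed/\tau)\,\big(\tau+e^{-cW^2}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:moment}
Let $X_1$ be centered with $0<\sigma_j<\infty$ for all $j$, and let $R={\rm Corr}(X_1)$. For $q>2$ and $W\ge1$ define
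\[
M_q(W):=\max_{K:\,w_R(K)\le W}\Big(\E\max_{j\in K}|X_{1j}/\sigma_j|^q\Big)^{1/q}.
\]
Then, with absolute constants $C,c>0$,
\[
\rho_n^X\le C\log^4(edn)\,\big(M_q(W)\,n^{1/q-1/2}+e^{-cW^2}\big).
\]
\end{corollary}

The second inequality is a converse. Corollary~\ref{cor:moment} reaches accuracy $\delta$, up to logarithms, by controlling the sets of width $C\sqrt{\log(1/\delta)}$. Conversely, accuracy $\delta$ forces control of the sets of width $c\sqrt{\log(1/\delta)}$.

\begin{theorem}\label{thm:converse}
There are absolute constants $C,c,\delta_0>0$ with the following property. Let $X_1$ have any law, and suppose that $\rho(T_n,Z^R)\le\delta$ for some correlation matrix $R$ and some $\delta\in(0,\delta_0]$. Then each equation $n\E[(X_{1j}/a_j)^2\wedge1]=1$ has a unique solution $a_j>0$. For every nonempty $K$ with $w_R(K)\le c\sqrt{\log(1/\delta)}$,
\begin{equation}\label{eq:converse}
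\Pb\left(\max_{j\in K}\bigg|\frac{V_j^2}{a_j^2}-1\bigg|>\frac{Cw_R(K)}{\sqrt{\log(1/\delta)}}\right)\le C\delta^c
\qquad\text{and}\qquad
n\Pb\left(\max_{j\in K}\frac{|X_{1j}|}{a_j}>2\right)\le C\delta^c.
\end{equation}
\end{theorem}

\begin{remark}[On earlier conditions and the rate]
Letting $W\to\infty$ in Corollary~\ref{cor:moment} gives a bound in terms of the full envelope, as in \citet{CTUK}, with $n^{-1/6}$ in place of $n^{-1/8}$ for $q=3$ and a larger logarithmic factor. The power $n^{1/q-1/2}$ is optimal already for $d=2$ \citep[Theorem 2.1]{SZ}. Suppose instead that the standardized marginal $q$th moments are bounded and that $R_{jk}\le1-a$ for $j\ne k$, with $a>0$ fixed. Sudakov's inequality gives $|K|\le\exp\{Cw(K)^2/a\}$, so \eqref{eq:criterion} follows by bounding the maximum by a sum. For this class the bounds of \citet{SZ} are sharper than ours.
\end{remark}

\begin{remark}[On a family of neither kind]
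Let $d\ge3$, $a=(\log d)^{-1/2}$ and $B=\exp(\sqrt{\log d})$. Take independent random signs $\zeta,\zeta_0,\ldots,\zeta_d$ and an independent uniform index $J\in[d]$, and set
\[
X_{1j}=\zeta_0+\sqrt a\,\zeta_j+B\zeta\,\one\{J=j\}.
\]
Then $\sigma_j^2=1+a+B^2/d$ and $a/2\le1-R_{jk}\le Ca$ for $j\neq k$. Also $\E\max_{j\in K}|X_{1j}|^3\le C(1+B^3|K|/d)$, which is bounded if $|K|\le\sqrt d$. If $|K|>\sqrt d$, Sudakov's inequality gives $w(K)^2\ge c\sqrt{\log d}$, so $B^3\le e^{Cw(K)^2}$. Hence \eqref{eq:criterion} holds, and $\rho_n^X\to0$ at a polynomial rate when $\log d\asymp n^s$ for a small $s>0$. In this regime every observation has an entry exceeding all powers of $n$, so envelope bounds are void. The worst-case bound of \citet{SZ} is of order one, because $a\log n\to0$.
\end{remark}

\begin{remark}[On the gain from self-normalization]
Consider a family of centered laws with $\sigma_j=1$. The ordinary sum $n^{-1/2}\sum_iX_i$ obeys a bound as in (b) if and only if \eqref{eq:criterion} holds \emph{without} the factor $\exp\{Cw(K)^2\}$. Sufficiency follows from \citet[Corollary 1.3]{HC}. For necessity, put $x_n=2\sqrt{n\log(2dn)}$. The bound gives some $\kappa>0$ with $\Pb(\|\sum_{i\le n}X_i\|_\infty>x_n)\le n^{-\kappa}$ for $n\ge C\log^C(ed)$. By Montgomery-Smith's maximal inequality \citep[Theorem 1.1.5]{dlPG}, some partial sum exceeds $30x_n$ in norm with probability at most $9n^{-\kappa}$. Thus $\Pb(\|X_1\|_\infty>60x_n)\le18n^{-1-\kappa}$ for these $n$, and integration gives $\E\|X_1\|_\infty^{2+\kappa}\le C\log^C(ed)$. For bounds of this form, the factor $\exp\{Cw(K)^2\}$ is therefore exactly what self-normalization gains.
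\end{remark}

\subsection{Sketch of the proof}
For Theorem~\ref{thm:upper}, let $U=\sum_i\bar Y_i$, which is nearly Gaussian, and let $N_j$ count the large entries in column $j$. Whatever their size, these entries raise $(T_{nj})_+^2$ by at most $N_j$. We must show that a column with $N_j$ large entries lies correspondingly far below the maximum. For this we consider $\Xi_j=\beta U_j+N_j$, with $\beta$ of the order of $\max_jU_j$, and prove that its near-maximizers form a set of width at most $W$.

If that set were wider, a small batch of new observations would raise $\max_j\Xi_j$ substantially. By exchangeability, however, the batch contributes little more than its proportional share to the maximizing coordinate of the enlarged sample. This bounds the width. Deleting one row hardly changes the set of near-maximizers, and by \eqref{eq:A2} the deleted row is unlikely to have a large entry in it. So the maximizer of $\Xi$ has no large entry, and $N_j\le\beta(\max_kU_k-U_j)$ for all $j$ at once.

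For Theorem~\ref{thm:converse}, we cover $K$ by a net with at most $\delta^{-c}$ points. Approximation over rectangles forces each $T_{nj}$ to be within $Cw(K)$ of $T_{nk}$, where $k$ is the nearest net point. Now fix half of the sample. With probability at least $\delta^c$, the other half adds about $L=c\sqrt{\log(1/\delta)}$ to both normalized numerators, and the same is true for $-L$. The two ratios respond with slopes $a_j/V_j$ and $a_k/V_k$, which must therefore agree up to $Cw(K)/L$. At the net points a univariate argument shows that the slope is close to one.

\section{Comments on the proof technique and refinements}
The study of near-maximizers through an independent perturbation comes from the theory of Gaussian fields; see \citet{Cha08}, \citet{DEZ} and, for the width of the set of near-maximizers, \citet{Ota}. Our field $\Xi$ is not Gaussian, and its two parts may depend on each other in an arbitrary way. This is why we perturb the sample and use exchangeability. The fact that one observation has a bounded upward effect on a self-normalized sum is also used by \citet{SZ} and \citet{WGZ}. The univariate Lemma~\ref{lem:univariate} is a quantitative form of the moment and Laplace transform argument of \citet{GGM}. We prove it because we need constants that do not depend on the law.

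The power of $\tau$ in Theorem~\ref{thm:upper} uses the recent bound of \citet{HC} for bounded summands, which sharpens \citet{CCKK26}. Theorem~\ref{thm:main} does not depend on it. For summands bounded by $b$, Theorem 2.1 of \citet{CCKK22} gives the error $C\{b^2\log^5(edn)\}^{1/4}$. With that input, the proof below holds after replacing $\Lambda$ by $\log(edn/\tau)$ and $\Lambda^2\tau$ by $\Lambda^2\sqrt\tau$ in \eqref{eq:eps}. The resulting rate is still polynomial.

We note three limits of the results. The converse uses all rectangles, and we do not claim it for the law of $\|T_n\|_\infty$ alone. Theorem~\ref{thm:main} does not identify the best exponents, which change from one statement to the next. Finally, for convergence without a rate, Theorems~\ref{thm:upper} and~\ref{thm:converse} give a sufficient condition and a necessary condition of the same form, but not an equivalence.

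\section{Proof of Theorem~\ref{thm:main}}
We first deduce Theorem~\ref{thm:main} from the other results and then prove those. The standard Gaussian inequalities (G1)--(G6) are stated in Section~\ref{sec:gauss}.

Clearly (b) implies (a). Assume (c), and take $W^2=1+c'\log n$ in Corollary~\ref{cor:moment}. For small $c'>0$ we have $M_q(W)n^{1/q-1/2}\le C\log^C(ed)n^{-(q-2)/(4q)}$ and $e^{-cW^2}\le n^{-cc'}$. Since $\log(edn)\le\log(ed)\log(en)$, (b) follows.

Assume (a). Below, $n_0$ is an integer bounded by $C\log^C(ed)$, which we enlarge finitely many times. For $n\ge n_0$ there is a correlation matrix $R_n$ with $\rho(T_n,Z^{R_n})\le n^{-c}$. Let $a_{nj}$ be the scales of Theorem~\ref{thm:converse}. By Lemma~\ref{lem:univariate} and Theorem~\ref{thm:converse}, there is $\kappa>0$ such that, for $n\ge n_0$,
\begin{gather}
\Pb(|X_{1j}|>a_{nj})\le n^{-1-\kappa}\quad\text{for all }j,\label{eq:tail1}\\
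\Pb\Big(\max_{j\in K}|X_{1j}|/a_{nj}>2\Big)\le n^{-1-\kappa}\quad\text{if }w_{R_n}(K)^2\le\kappa\log n.\label{eq:tailK}
\end{gather}
Fix $j$ and put $s_n=a_{nj}^2/n=\E[X_{1j}^2\wedge a_{nj}^2]$. The scale $a_{nj}$ increases with $n$, so $s_n$ is nondecreasing. Hence $a_{nj}\to\infty$ and $s_n\uparrow\E X_{1j}^2$. By \eqref{eq:tail1},
\[
s_{2n}\le s_n+a_{2n,j}^2\,\Pb(|X_{1j}|>a_{nj})\le s_n+2n^{-\kappa}s_{2n}.
\]
Iterating along powers of two shows that $s_n$ is bounded, so $0<\E X_{1j}^2<\infty$. The mean is zero, since otherwise $|T_{nj}|\to\infty$ by the law of large numbers. Consequently $a_{nj}\le\sigma_j\sqrt n$.

Set $q=2+\kappa$. For a random variable $\zeta\ge0$, integration of the tail gives
\begin{equation}\label{eq:integrate}
\Pb(\zeta>2\sqrt n)\le n^{-1-\kappa}\ \text{ for all }n\ge n_1\quad\Longrightarrow\quad\E\zeta^q\le Cn_1^{q/2}.
\end{equation}
With \eqref{eq:tail1}, this yields $\E|X_{1j}/\sigma_j|^q\le C\log^C(ed)$ for all $j$.

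Next we compare $R_n$ with $R={\rm Corr}(X_1)$. Apply Corollary~\ref{cor:moment} to a pair of coordinates $j,k$ and let $W\to\infty$. It shows that $\Pb(T_{nj}>0,T_{nk}>0)$ is within $C\log^C(ed)n^{-c}$ of
\[
\Pb(Z^R_j>0,Z^R_k>0)=\frac14+\frac{\arcsin R_{jk}}{2\pi}.
\]
The same holds with $R_n$ in place of $R$, so $\|R_n-R\|_{\max}\le C\log^C(ed)n^{-c}$. By (G5), after enlarging $n_0$, we have $w_{R_n}(K)\le w_R(K)+1$ for all $K$ and $n\ge n_0$. Thus \eqref{eq:tailK} applies as soon as $n\ge\max\{n_0,\exp((w_R(K)+1)^2/\kappa)\}$. Now \eqref{eq:integrate}, with $\zeta=\max_{j\in K}|X_{1j}/\sigma_j|$, gives \eqref{eq:criterion}. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}}
Write $Z=Z^R$. Replacing $X_i$ by $(X_i,-X_i)$ and $Z$ by $(Z,-Z)$ preserves \eqref{eq:A1} and \eqref{eq:A2}, and turns compact rectangles into orthants. Every rectangle is an increasing union of compact ones. It therefore suffices to compare $\Pb(T_n\le b)$ with $\Pb(Z\le b)$ for $b\in\Real^d$, where $d$ now denotes the doubled dimension. Put
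\begin{equation}\label{eq:eps}
\Lambda=\log(ed/\tau),\qquad\eps=\Lambda^2\tau+\exp(-10^{-6}W^2).
\end{equation}
We prove the bound $C\Lambda^2\eps$. We may assume that $\Lambda^2\eps$ is below a small absolute constant. In particular $\Lambda^4\tau$ is small and $W$ is large.

Let $U=\sum_i\bar Y_i$ and $Q_j=\sum_i\bar Y_{ij}^2$. Proposition~\ref{prop:clt} gives $\rho(U,Z)\le C\eps$. Singletons have width less than one, so $n\Pb(|Y_{1j}|>\tau)\le1$. By Bernstein's inequality and a union bound, there is $C_0\ge1$ such that the event
\[
\Gc=\Big\{|U_j|\le C_0\sqrt\Lambda,\quad|Q_j-1|\le C_0\tau\sqrt\Lambda,\quad\#\{i:|Y_{ij}|>\tau\}\le C_0\Lambda\quad\text{for all }j\Big\}
\]
has probability at least $1-\tau$.

Let $T^t$ be the self-normalized sum of the entries $Y_{ij}\one\{|Y_{ij}|\le t\}$. On $\Gc$, for $t\ge\tau$, its $j$th numerator is within $C_0\Lambda t$ of $U_j$. Its squared denominator is at least $1/2$ and is within $C_0(\tau\sqrt\Lambda+\Lambda t^2)$ of one. Hence, on $\Gc$,
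\begin{equation}\label{eq:close}
\|T^t-U\|_\infty\le C_1\Lambda t\qquad\text{for }\tau\le t\le\Lambda^{-1/2}.
\end{equation}
Choose $\theta\in\{\tau,2\tau,4\tau,\ldots\}$ between $c_1\Lambda^{-3/2}$ and $2c_1\Lambda^{-3/2}$, with $c_1\le 1/2$ so small that, on $\Gc$,
\begin{equation}\label{eq:half}
|x-U_j|\le C_1\Lambda\theta\quad\Longrightarrow\quad|x_+^2-(U_j)_+^2|\le1/2.
\end{equation}
Note that $\tau^2/\theta^2\le\tau$. Define $N_j=\#\{i:|Y_{ij}|>\theta\}$. Applying the Cauchy-Schwarz inequality first to these $N_j$ entries, and then to the two parts of the column, gives
\begin{equation}\label{eq:CS}
(T_{nj})_+^2\le(T_j^\theta)_+^2+N_j.
\end{equation}

Fix $b$ and divide the coordinates into the classes $\{j:s\le(b_j)_+^2<s+1\}$, $s=0,1,\ldots$. On $\Gc$, both $(U_j)_+^2$ and $(T_{nj})_+^2$ are at most $C\Lambda$. So both vectors satisfy all constraints in the classes with $s>C\Lambda$. Let $I$ be one of the remaining nonempty classes, with index $s$, and set
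\[
D(x)=\max_{j\in I}(x_j-b_j),\qquad\chi(x)=\one\{D(x)\le0\},\qquad M=\max_{j\in I}(U_j)_+.
\]
Take the event $\Ec_I$ and the sets $K_i$ from Lemma~\ref{lem:local}. There are at most $C\Lambda$ remaining classes, and $\Pb(\Ec_I^c)\le C\Lambda\eps$. It is thus enough to prove
\begin{equation}\label{eq:goal}
\Pb\big(\Gc\cap\Ec_I\cap\{\chi(T_n)\ne\chi(U)\}\big)\le C\eps.
\end{equation}
We work on $\Gc\cap\Ec_I$ from now on.

\emph{Entries above $\theta$.} We claim that $\chi(T_n)=\chi(T^\theta)$. The two vectors agree at coordinates with $N_j=0$. If a constraint fails at such a coordinate of $I$, both indicators vanish, so suppose that none does. By Lemma~\ref{lem:local}(i), a coordinate attaining $M$ has $N_j=0$. Therefore $M^2<s+3/2$ by \eqref{eq:close} and \eqref{eq:half}. For $j\in I$ with $N_j\ge1$, the same facts give
\[
(T_j^\theta)_+^2+N_j\le M^2-2N_j+\tfrac12<s\le(b_j)_+^2.
\]
Thus $b_j>0$, and by \eqref{eq:CS} both $T_{nj}$ and $T_j^\theta$ are less than $b_j$. Both indicators equal one, which proves the claim.

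\emph{Entries between $\tau$ and $\theta$.} By (G3) and $\rho(U,Z)\le C\eps$,
\begin{equation}\label{eq:band}
\Pb(|D(U)|\le x)\le C(x\sqrt\Lambda+\eps)\qquad\text{for }x\ge0.
\end{equation}
Together with \eqref{eq:close}, this bounds the probability of $\chi(T^\tau)\ne\chi(U)$ by $C\eps$.

Now let $t\in\{\tau,2\tau,\ldots,\theta/2\}$ and suppose that $\chi(T^t)\ne\chi(T^{2t})$. Then $|D(U)|\le2C_1\Lambda t$. One of the two vectors satisfies all constraints in $I$, so $M^2\le s+3/2$. For some $j\in I$, exactly one of $T_j^t$ and $T_j^{2t}$ exceeds $b_j$. For this $j$, some row $i$ has $|Y_{ij}|>t$. Also $|b_j-U_j|\le C_1\Lambda\theta$, so $(U_j)_+^2\ge s-1/2\ge M^2-2$. Lemma~\ref{lem:local}(ii) gives $j\in K_i$. We have shown that, for some $i$,
\[
|D(U-\bar Y_i)|\le2C_1\Lambda t+\tau\qquad\text{and}\qquad\max_{j\in K_i}|Y_{ij}|>t.
\]
The pair $(U-\bar Y_i,K_i)$ is independent of $X_i$, and $w(K_i)\le W$. The first inequality implies $|D(U)|\le C\Lambda t$. By \eqref{eq:A2} and \eqref{eq:band}, the union over $i$ of these events has probability at most $C(\tau/t)^2(\Lambda^{3/2}t+\eps)$. The sum over the dyadic values of $t$ is at most $C\eps$. This proves \eqref{eq:goal}. \qed

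\begin{proof}[\bfseries Proof of Corollary~\ref{cor:moment}]
Take $a_j=\sigma_j\sqrt n$ and $\tau=M_q(W)n^{1/q-1/2}$. Then $\tau\ge n^{-1/2}$, and we may assume $\tau<1$. If $w(K)\le W$, then $n\E\max_{j\in K}|Y_{1j}|^q\le\tau^q$, so \eqref{eq:A2} follows from Markov's inequality. By centering, $n|\E\bar Y_{1j}|\le\tau^{1-q}n\E|Y_{1j}|^q\le\tau$. By H\"older's inequality,
\[
n\E\big[|Y_{1j}Y_{1k}|\one\{|Y_{1j}|>\tau\}\big]\le\tau^{2-q}\,n\E\big[|Y_{1j}|^{q-1}|Y_{1k}|\big]\le\tau^2.
\]
Adding the same bound with $j$ and $k$ exchanged gives \eqref{eq:A1}. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:converse}}
Write $Z=Z^R$, $\ell=\log(1/\delta)$ and $w=w_R(K)$. Lemma~\ref{lem:univariate} provides the scales $a_j$. Let $Y_{ij}=X_{ij}/a_j$ and $\hat Y_{ij}={\rm sign}(Y_{ij})(|Y_{ij}|\wedge1)$. For small $\delta_0$, that lemma gives an absolute $c_2>0$ such that, with $\eta=\delta^{c_2}$,
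\begin{equation}\label{eq:wins}
n\E\hat Y_{1j}^2=1,\qquad n|\E\hat Y_{1j}|+n\E|\hat Y_{1j}|^3\le\eta^3.
\end{equation}
In particular, a given column of $Y$ differs from that of $\hat Y$ with probability at most $\eta^3$. Put $L=c_3\sqrt\ell$, with a small absolute $c_3$ specified below. By the choice of $c$ and $\delta_0$ in the theorem, we may assume that $w/L$ is small and that $1\le L\le\eta^{-1/2}$.

Split the rows into two sets $A$ and $B$ whose sizes differ by at most one. We have $n\ge2$ for small $\delta_0$, so $\alpha_H:=|H|/n\in[1/3,2/3]$ for $H\in\{A,B\}$. Let $S_j^H=\sum_{i\in H}Y_{ij}$ and $Q_j^H=\sum_{i\in H}Y_{ij}^2$. Chebyshev's inequality and \eqref{eq:wins} give, for each $j$,
\begin{equation}\label{eq:cheb}
\Pb(|Q_j^H-\alpha_H|>\eta)\le2\eta,\qquad\Pb(|S_j^H|>\eta^{-1/2})\le3\eta.
\end{equation}

\emph{Step 1: moving two numerators together.} For $j,k$ with $R_{jk}\ge0$ and for either sign, let
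\[
E_{jk}^\pm=\big\{|S_l^B\mp L|\le1\text{ and }|Q_l^B-\alpha_B|\le\eta\text{ for }l\in\{j,k\}\big\}.
\]
We claim that there is an absolute $C_2$, not depending on $c_3$, such that
\begin{equation}\label{eq:move}
\Pb(E_{jk}^\pm)\ge e^{-C_2L^2}.
\end{equation}
Put $r=n\E[\hat Y_{1j}\hat Y_{1k}]$. Slepian's inequality gives $\Pb(T_{nj}>1,T_{nk}>1)\ge\Pb(Z_1>1)^2-\delta$. With \eqref{eq:cheb}, this shows that $\sum_{i\le n}(\hat Y_{ij}+\hat Y_{ik})>1$ with probability at least $c$. The second moment of this sum is at most $2+2r+4\eta^6$, so $1+r\ge c$.

Let $(G_1,G_2)$ be centered Gaussian with variances $\alpha_B$ and correlation $r$. The variables $(G_1+G_2)/2$ and $G_1-G_2$ are independent. The first has variance in $[c,1]$ and the second has variance at most four. Therefore both $G_1$ and $G_2$ lie within $1/2$ of $\pm L$ with probability at least $2e^{-C_2L^2}$.

Take a fixed smooth function with values in $[0,1]$ that equals one on $[-1/2,1/2]^2$ and vanishes outside $[-1,1]^2$, and translate it to $(\pm L,\pm L)$. Replace the vectors $(\hat Y_{ij},\hat Y_{ik})$, $i\in B$, one at a time by centered Gaussian vectors with the same second moments. By Taylor's formula, \eqref{eq:wins} and $n^{-1/2}\le n\E|\hat Y_{1j}|^3$, the expectation of this function of their sum changes by at most $C\eta^3$. Hence $\Pb(E_{jk}^\pm)\ge2e^{-C_2L^2}-C\eta$. This gives \eqref{eq:move} if $C_2c_3^2\le c_2/2$ and $\delta_0$ is small.

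\emph{Step 2: a net.} Let $\Nc$ be a maximal $(w/L)$-separated subset of $K$ for the distance $\{\E(Z_j-Z_k)^2\}^{1/2}$, and let $\pi(j)\in\Nc$ be nearest to $j\in K$. Then $R_{j\pi(j)}\ge0$, and $|\Nc|\le e^{C_3L^2}$ by (G2). Define $s>0$ by $s^2/2=C_2+C_3+1$. By (G1),
\[
\Pb\Big(\max_{j\in K}|Z_j-Z_{\pi(j)}|>(2+s)w\Big)\le e^{-s^2L^2/2}.
\]
Consider the event $\Bc=\{\max_{j\in K}|T_{nj}-T_{n\pi(j)}|>(2+s)w+2\}$. On $\Bc$, some $k\in\Nc$ either has $|T_{nk}|>\sqrt{2\ell}$, or satisfies
\[
T_{nk}\in[z,z+1)\quad\text{and}\quad\max_{j:\pi(j)=k}|T_{nj}-z|>(2+s)w+1
\]
for an integer $z$ with $|z|\le\sqrt{2\ell}+1$. The first possibility has probability at most $3\delta$ for each $k$. The second is a difference of two nested rectangles. With $Z$ in place of $T_n$, these differences are disjoint for distinct $z$ and imply $\max_j|Z_j-Z_{\pi(j)}|>(2+s)w$. Thus, for small $c_3$ and $\delta_0$,
\begin{equation}\label{eq:bad}
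\Pb(\Bc)\le|\Nc|\big(C\sqrt\ell\,\delta+e^{-s^2L^2/2}\big)\le2e^{-(C_2+1)L^2}.
\end{equation}

\emph{Step 3: comparing slopes.} Call the rows in $A$ \emph{good} if
\[
\Pb\big(\Bc\mid(X_i)_{i\in A}\big)<e^{-C_2L^2},\qquad\text{and}\qquad|Q_k^A-\alpha_A|\le\eta,\ \ |S_k^A|\le\eta^{-1/2}\ \text{ for all }k\in\Nc.
\]
By \eqref{eq:bad}, Markov's inequality and \eqref{eq:cheb}, this fails with probability at most $2e^{-L^2}+5\eta e^{C_3L^2}$. That is at most $C\delta^c$ if $C_3c_3^2\le c_2/2$.

Fix good rows in $A$. Take any $j\in K$, and put $k=\pi(j)$ and $v=Q_j^A+\alpha_B\ge1/3$. By \eqref{eq:move}, for each sign there are values of the rows in $B$ for which $E_{jk}^\pm$ occurs and $\Bc$ does not. For these values, with absolute implied constants,
\[
T_{nk}=S_k^A\pm L+O(1),\qquad T_{nj}=S_k^A\pm L+O(w),\qquad V_j/a_j=\sqrt v+O(\eta).
\]
In particular $|T_{nj}|\le C\eta^{-1/2}$. The identity $S_j^A+S_j^B=T_{nj}V_j/a_j$ now reads
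\[
S_j^A\pm L=\sqrt v\,\{S_k^A\pm L+O(w)\}+O(1).
\]
The numbers $S_j^A$, $S_k^A$ and $v$ are the same for both signs. Subtracting the two equations gives $|\sqrt v-1|\le C(1+\sqrt v)w/L$. As $w/L$ is small, $|Q_j^A-\alpha_A|=|v-1|\le Cw/L$.

This holds for all $j\in K$ whenever the rows in $A$ are good. Exchanging $A$ and $B$ and adding proves the first inequality in \eqref{eq:converse}. Since $Cw/L\le1$, it follows that $\max_i\max_{j\in K}|Y_{ij}|\le2$ with probability at least $1-C\delta^c\ge1/2$. The rows are IID, so the second inequality follows. \qed

\subsection{Technical Lemmas}
Lemmas~\ref{lem:thin} and~\ref{lem:local} use the assumptions, the smallness conditions and the notation $\Lambda,\eps,C_0,\theta,U,Q,N$ from the proof of Theorem~\ref{thm:upper}. We first record that
\begin{equation}\label{eq:gausswidth}
\Pb\Big(\max_{j\in K}|Z_j|>2w(K)\Big)+\Pb\Big(\max_{j\in K}Z_j\le\frac{w(K)}4\Big)\le2e^{-w(K)^2/128}\qquad\text{if }w(K)\ge4.
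\end{equation}
Indeed, $\max_K|Z_j|\le|Z_k|+\max_KZ_j-\min_KZ_j$ for any $k\in K$. Hence $\E\max_KZ_j\ge(w(K)-1)/2$, and (G1) applies.

\begin{lemma}\label{lem:thin}
Let $I\subseteq[d]$ have width $\omega>W$, and let $\omega/108\le\beta\le\sqrt{C_0\Lambda}$. Define
\[
\Xi_j=\beta U_j+N_j,\qquad\Kc(r)=\Big\{j\in I:\Xi_j\ge\max_{k\in I}\Xi_k-r\Big\},\qquad f(\beta)=\Pb\Big(\max_{j\in I}N_j>864\beta^2\Big).
\]
Then $\Pb\{w(\Kc(5))>W\}\le4f(\beta)+C\eps$.
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:thin}]
We have $\Xi_j=\sum_{i\le n}\xi_{ij}$, where $\xi_{ij}=\beta\bar Y_{ij}+\one\{|Y_{ij}|>\theta\}$. At most one of the two terms is nonzero and $\beta\tau\le1$, so $|\xi_{ij}|\le1$.

Set $\lambda=10^{-5}W\ge1$, $m=\lceil n\lambda^2/\beta^2\rceil$ and $\gamma=m/n$. By \eqref{eq:A1}, $n\tau^2\ge1/2$, so $n\lambda^2/\beta^2\ge1$. Therefore
\[
\frac1{C_0\Lambda}\le\frac{\lambda^2}{\beta^2}\le\gamma\le\frac{2\lambda^2}{\beta^2}\le1.
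\]
Draw $m$ further independent rows, and let $U^\circ,Q^\circ,N^\circ,\Xi^\circ$ be the corresponding sums over them. Proposition~\ref{prop:clt} gives
\begin{equation}\label{eq:batch}
\rho(U^\circ/\sqrt\gamma,Z)\le C\eps\le1/4.
\end{equation}
We estimate the increase $\Gamma=\max_I(\Xi_j+\Xi_j^\circ)-\max_I\Xi_j$ in two ways.

First condition on the original sample and suppose that $w(\Kc(5))>W$. By \eqref{eq:gausswidth} and \eqref{eq:batch}, with probability at least $1/2$ some $j\in\Kc(5)$ has $U_j^\circ>\sqrt\gamma\,W/4$. Since $N_j^\circ\ge0$, we then have $\Gamma\ge\lambda W/4-5\ge\lambda W/5$. Thus
\begin{equation}\label{eq:forward}
\Pb\{w(\Kc(5))>W\}\le2\,\Pb(\Gamma\ge\lambda W/5).
\end{equation}

Next let $j^*$ be the smallest maximizer of $\Xi_j+\Xi_j^\circ$ over $I$, so that $\Gamma\le\Xi^\circ_{j^*}$. Let
\[
\Ac=\big\{U_j+U_j^\circ\le4\omega,\quad Q_j+Q_j^\circ\le4,\quad N_j+N_j^\circ\le1728\beta^2\quad\text{for all }j\in I\big\}.
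\]
As $m\le n$, the vectors $Q^\circ$ and $N^\circ$ are stochastically dominated by $Q$ and $N$. Using also $\Pb(\Gc^c)\le\tau$, $\rho(U,Z)\le C\eps$, \eqref{eq:gausswidth} and \eqref{eq:batch}, we get $\Pb(\Ac^c)\le2f(\beta)+C\eps$. On $\Ac$,
\[
\sum_{i\le n+m}(\xi_{ij^*}+\xi_{ij^*}^2)\le4\omega\beta+4\beta^2+3456\beta^2\le4000\beta^2.
\]
Both $j^*$ and $\Ac$ are determined by the unordered collection $\mathcal F$ of all $n+m$ rows. Given $\mathcal F$, the variable $\Xi^\circ_{j^*}$ is the sum of $m$ draws without replacement from the numbers $\xi_{ij^*}$, $i\le n+m$. Its exponential moment is at most that for draws with replacement \citep[Theorem 4]{Hoe}. Since $e^x\le1+x+x^2$ on $[-1,1]$, we obtain, on $\Ac$,
\[
\E[e^\Gamma\mid\mathcal F]\le\bigg(\frac1{n+m}\sum_{i\le n+m}e^{\xi_{ij^*}}\bigg)^m\le e^{4000\gamma\beta^2}\le e^{8000\lambda^2}.
\]
Hence $\Pb(\Ac\cap\{\Gamma\ge\lambda W/5\})\le\exp(8000\lambda^2-\lambda W/5)\le\exp(-10^{-6}W^2)\le\eps$. Substituting in \eqref{eq:forward} completes the proof.
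\end{proof}

\begin{lemma}\label{lem:local}
Let $I\subseteq[d]$ be nonempty and put $M=\max_{j\in I}(U_j)_+$. There are random sets $K_1,\ldots,K_n\subseteq I$, with $K_i$ a function of $(X_l)_{l\ne i}$ and $w(K_i)\le W$, and an event $\Ec_I$ with $\Pb(\Ec_I^c)\le C\Lambda\eps$, on which the following hold for every $j\in I$:
\begin{enumerate}
\item[\rm(i)] $(U_j)_+^2+3N_j\le M^2$;
\item[\rm(ii)] if $(U_j)_+^2\ge M^2-3$, then $j\in K_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:local}]
If $w(I)\le W$, take $K_i=I$ and $\Ec_I=\{N_j=0\text{ for all }j\in I\}$. By \eqref{eq:A2}, $\Pb(\Ec_I^c)\le\tau^2/\theta^2\le\eps$.

Suppose that $\omega=w(I)>W$, and put $\beta_0=\omega/108\in[1,\sqrt\Lambda]$. Fix $\beta\in[\beta_0,\sqrt{C_0\Lambda}]$. Let $\Kc^{(i)}(r)$ be defined like $\Kc(r)$, with row $i$ removed from $\Xi$. Because $|\xi_{ij}|\le1$,
\[
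\Kc(1)\subseteq\Kc^{(i)}(3)\subseteq\Kc(5).
\]
Set $K_i=\Kc^{(i)}(3)$ if this set has width at most $W$, and $K_i=\emptyset$ otherwise. Let $\Ec(\beta)$ be the event that
\[
w(\Kc(5))\le W,\qquad\max_{i\le n}\max_{j\in K_i}|Y_{ij}|\le\theta,\qquad\frac\omega4\le\max_{j\in I}U_j\le\max_{j\in I}|U_j|\le2\omega.
\]
Since $K_i$ is independent of $X_i$, the second requirement fails with probability at most $\tau^2/\theta^2$. The third fails with probability at most $C\eps$, by \eqref{eq:gausswidth} and $\rho(U,Z)\le C\eps$. Lemma~\ref{lem:thin} therefore gives
\begin{equation}\label{eq:Ebeta}
\Pb(\Ec(\beta)^c)\le4f(\beta)+C\eps.
\end{equation}
On $\Ec(\beta)$ we have $\Kc(1)\subseteq K_i$ for every $i$, so $N_j=0$ on $\Kc(1)$. In particular $\max_I\Xi_j=\beta M$, and
\begin{equation}\label{eq:linear}
N_j\le\beta(M-U_j)\le4\omega\beta\qquad\text{for all }j\in I.
\end{equation}

If $\beta\ge2\beta_0$, then $4\omega\beta\le864(\beta/2)^2$. Thus \eqref{eq:Ebeta} and \eqref{eq:linear} give the recursion
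\[
f(\beta/2)\le4f(\beta)+C\eps.
\]
Let $p\ge0$ be the smallest integer with $864(2^p\beta_0)^2\ge C_0\Lambda$. Then $2^p\beta_0\le\sqrt{C_0\Lambda}$, so $4^p\le C_0\Lambda$. Also $f(2^p\beta_0)\le\Pb(\Gc^c)\le\tau$. Iterating $p$ times yields $f(\beta_0)\le C\Lambda\eps$.

Take $\Ec_I=\Ec(\beta_0)$ and the sets $K_i$ defined with $\beta_0$. Then $\Pb(\Ec_I^c)\le C\Lambda\eps$ by \eqref{eq:Ebeta}. On $\Ec_I$ we have $U_j\ge-2\omega\ge-8M$, whence $M-U_j\le9\{M-(U_j)_+\}$. It follows that
\[
M^2-(U_j)_+^2\ge M\{M-(U_j)_+\}\ge\frac\omega{36}(M-U_j)=3\beta_0(M-U_j).
\]
With \eqref{eq:linear}, this proves (i). If the left side is at most three, then $\Xi_j\ge\beta_0U_j\ge\beta_0M-1$, so $j\in\Kc(1)$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:univariate}
Let $x_1,\ldots,x_n$ be IID real random variables with self-normalized sum $T=S/V$. Suppose that $\rho(T,N(0,1))\le\delta$, where $\delta>0$ is below a small absolute constant. Then $n\E[(x_1/a)^2\wedge1]=1$ has a unique solution $a>0$, and $y={\rm sign}(x_1)(|x_1/a|\wedge1)$ satisfies
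\[
n|\E y|+n\E|y|^3\le C\delta^c.
\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:univariate}]
Put $\ell=\log(1/\delta)$ and $k=\ell/10\ge2$. Since $|T|\le\sqrt n$, the normal tail at $\sqrt n$ is at most $\delta$, which forces $n\ge\ell$. Hence $(1-k/n)^n\ge e^{-2k}=\delta^{1/5}$. On the other hand $\Pb(x_1=0)^n\le\Pb(T=0)\le\delta$, so $n\Pb(x_1\ne0)>k$.

The function $a\mapsto n\E[(x_1/a)^2\wedge1]$ decreases continuously from $n\Pb(x_1\ne0)$ to zero, and strictly once it is below its supremum. This gives existence and uniqueness of $a$. It also lets us rescale the data so that $n\E[x_1^2\wedge1]=k$. After rescaling, $a\ge1$.

\emph{A preliminary moment bound.} Let $\mu=n\E[x_1\one\{|x_1|\le1\}]$. The event $\{\max_i|x_i|\le1\}$ has probability at least $\delta^{1/5}$. Conditionally on it, the observations are IID, $|\E S|\ge|\mu|$ and ${\rm Var}(S)\le\E V^2\le2k$. By the inequalities of Markov and Chebyshev, $|T|\ge|\mu|/\sqrt{8k}-1$ with conditional probability at least $1/2$. But $\Pb(T^2>2\ell)\le3\delta<\delta^{1/5}/2$, so $|\mu|\le C\ell$. The Cauchy-Schwarz inequality gives
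\[
|T|(V\wedge1)\le\#\{i:|x_i|>1\}^{1/2}+\Big|\sum_ix_i\one\{|x_i|\le1\}\Big|,
\]
and therefore $\E[T^4(V\wedge1)^4]\le C\ell^4$.

For $0<u\le1$, define
\[
\varphi(u)=\E e^{-ux_1^2},\qquad g(u)=n\E[x_1e^{-ux_1^2}],\qquad m_r(u)=n\E[|x_1|^re^{-ux_1^2}].
\]
Then $\varphi\ge9/10$ and $\E e^{-V^2}=\varphi(1)^n\le e^{-k/2}$. From $n\E[x_1^2\wedge1]=k$ and $|g(u)|\le|\mu|+k+k/\sqrt u$ we get
\begin{equation}\label{eq:mbounds}
u\,m_2(u)+u^{3/2}m_3(u)+u^{1/2}|g(u)|+\int_0^1v^{1/2}m_3(v)\,dv\le C\ell.
\end{equation}

\emph{The second moment.} By independence,
\[
\E\big[(T^2-1)(1-e^{-V^2})\big]=\int_0^1\E\big[(S^2-V^2)e^{-uV^2}\big]\,du=\frac{n-1}n\int_0^1g^2\varphi^{n-2}\,du.
\]
The left side is at most
\[
\E[T^2\wedge2\ell]-1+\E\big[T^2(V\wedge1)^2\one\{T^2>2\ell\}\big]+\E e^{-V^2}\le2\ell\delta+C\ell^2\sqrt\delta+e^{-k/2}.
\]
Consequently
\begin{equation}\label{eq:J}
J:=\int_0^1g^2\varphi^n\,du\le C\delta^c.
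\end{equation}

\emph{The fourth moment.} With $\sum^*$ denoting summation over ordered tuples of distinct indices,
\[
2\sum_ix_i^4=3V^4-S^4+4\sum\nolimits^*x_{i_1}^3x_{i_2}+6\sum\nolimits^*x_{i_1}^2x_{i_2}x_{i_3}+\sum\nolimits^*x_{i_1}x_{i_2}x_{i_3}x_{i_4}.
\]
Multiply by $ue^{-uV^2}$, take expectations and integrate over $(0,1)$. Writing $h(v)=v^2\int_0^1ue^{-uv}\,du=1-(1+v)e^{-v}$, we find
\[
2\int_0^1u\,m_4\varphi^n\,du\le\E\big[(3-T^4)h(V^2)\big]+C\int_0^1u\,(m_3|g|+m_2g^2+g^4)\varphi^n\,du.
\]
By \eqref{eq:mbounds}, $\int_0^1u^2m_3^2\,du\le C\ell^2$. So the last integral is at most $C\ell\sqrt J+C\ell^2J$, by the Cauchy-Schwarz inequality and \eqref{eq:mbounds}. Since $0\le h\le 1$ and $1-h(v)\le2e^{-v/2}$, the expectation is at most
\[
3-\E[T^4\wedge4\ell^2]+8\ell^2\,\E e^{-V^2/2}\le C\ell^2(\delta+e^{-k/4}).
\]
Together with \eqref{eq:J}, this gives $\int_0^1u\,m_4\varphi^n\,du\le C\delta^c$.

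\emph{Conclusion.} For $u\le a^{-2}$ we have $\varphi(u)\ge1-1/n$, so $\varphi(u)^n\ge1/4$. As $h(v)\ge c(v^2\wedge1)$,
\[
c\,n\E y^4\le n\E h(x_1^2/a^2)=\int_0^{a^{-2}}u\,m_4(u)\,du\le C\delta^c.
\]
Since $n\E y^2=1$, it follows that $n\E|y|^3\le(n\E y^4)^{1/2}\le C\delta^c$. Similarly,
\[
\int_0^1\big(n\E[(x_1/a)e^{-vx_1^2/a^2}]\big)^2\,dv=\int_0^{a^{-2}}g^2\,du\le4J.
\]
The integrand on the left is therefore at most $8J$ for some $v\in[1/2,1]$. For this $v$ we have $|(x_1/a)e^{-vx_1^2/a^2}-y|\le|y|^3$ pointwise. Hence $n|\E y|\le\sqrt{8J}+n\E|y|^3\le C\delta^c$.
\end{proof}

\subsection{Gaussian approximation}\label{sec:gauss}
We have used the following known results, in which $R,R'$ are $d\times d$ correlation matrices and $Z=Z^R$. For the first two, see \citet{BLM}.
\begin{itemize}
\item[(G1)] If $F$ is the maximum of finitely many centered jointly Gaussian variables with variances at most $s^2$, then $\Pb(\pm(F-\E F)\ge x)\le e^{-x^2/(2s^2)}$ for $x\ge0$.
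\item[(G2)] Sudakov's inequality: if $\E(Z_j-Z_k)^2\ge s^2$ for all distinct $j,k\in K$, then $s^2\log|K|\le Cw_R(K)^2$.
\item[(G3)] Nazarov's inequality \citep{CCK17}: $\Pb(|\max_j(Z_j-b_j)|\le x)\le Cx\sqrt{\log(ed)}$ for $b\in\Real^d$ and $x\ge0$.
\item[(G4)] For any covariance matrix $\Sigma$, $\rho(N(0,\Sigma),Z)\le C\log(ed)\|\Sigma-R\|_{\max}^{1/2}$ \citep[Proposition 2.1]{CCKK22}.
\item[(G5)] For every $K$, $|w_R(K)-w_{R'}(K)|\le2\{\|R-R'\|_{\max}\log(2d)\}^{1/2}$ \citep{Cha05}.
\item[(G6)] If $\zeta_1,\ldots,\zeta_m$ are independent and centered, $\|\zeta_i\|_\infty\le b$ and ${\rm Cov}(\sum_i\zeta_i)=R$, then $\rho(\sum_i\zeta_i,Z)\le Cb\,w_R([d])\log(ed)\le Cb\log^{3/2}(ed)$ \citep[Theorem 1.1]{HC}.
\end{itemize}

\begin{proposition}\label{prop:clt}
Suppose that \eqref{eq:A1} holds with $\tau\le1/4$. For $1\le m\le n$ and $\gamma=m/n$,
\[
\rho\Big(\gamma^{-1/2}\sum_{i=1}^m\bar Y_i,\,Z^R\Big)\le C\gamma^{-1/2}\tau\log^{3/2}(ed).
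\]
\end{proposition}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:clt}]
The normalized sum has a mean $\mu$ with $\|\mu\|_\infty\le\tau$. Its covariance $\Sigma=n\,{\rm Cov}(\bar Y_1)$ satisfies $\|\Sigma-R\|_{\max}\le3\tau^2$, so $\Sigma_{jj}\ge1/2$. The centered summands are bounded by $2\tau\gamma^{-1/2}$. After rescaling the coordinates, (G6) shows that the centered sum is within $C\gamma^{-1/2}\tau\log^{3/2}(ed)$ of $N(0,\Sigma)$. Replacing $\Sigma$ by $R$ costs $C\tau\log(ed)$ by (G4). Finally, $\rho(Z+\mu,Z)\le C\tau\sqrt{\log(ed)}$ by (G3) applied to $(Z,-Z)$.
\end{proof}

\end{document}
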